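\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Err}{\mathrm{Err}}

\title{How Much Can Adaptive Routing Save?\\ Universal Orders for Conditionally Independent Verifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language model responses can be checked by a pool of $K$ weak verifiers of differing cost, backed by a costly oracle. Since the best verifier changes with the subject and difficulty of the queries, recent work routes among verifiers adaptively. We bound how much such routing can save, assuming that the scores take finitely many values, have known distributions, and are independent given a hidden state of the response. With $m$ hidden states, one fixed order of the verifiers can simulate every adaptive policy. By choosing only when to stop and what to output, it reproduces the policy's entire transcript in every state, inflating no probability by more than $1+\eps$, at $O(\eps^{-3}m^2\log(m/\eps))$ times the expected cost. This factor does not depend on $K$, the costs, the noise levels or the error rates, and $\Omega(m^2)$ is necessary. The dependence on $m$ disappears when the states differ only in difficulty, in the sense that the weak verifiers have positive likelihoods with monotone ratios. Here we also allow an additive $\eps\alpha$ in error, and charge the policy one oracle call per mistake plus an $\alpha$ fraction of a call per response. For fixed $\eps$, the factor is then $O(\log(1/\alpha))$ for matching the error in each state, and $\Theta(\log\log(1/\alpha))$ for matching the worst-case false-accept and false-reject rates.
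\end{abstract}

\section{INTRODUCTION}
Systems that act on language model outputs need to know which outputs are correct. Ground truth is usually too expensive to obtain for every response, so most decisions fall to weak verifiers such as smaller judge models, reward models and unit tests. Kiyani et al.~\cite{kiyani} formalize this as an online problem in which each response is accepted, rejected or sent to an oracle, subject to targets on the false-accept and false-reject rates.

Hajihashemi and Shen~\cite{omvv} observe that no single weak verifier suits a stream whose subject matter and difficulty change. Their algorithm, OMVV, keeps a pool of verifiers and routes each response to one of them. It controls both error rates and has sublinear regret for a surrogate loss. It does not bound the total cost of verification, and its benchmark is one fixed verifier. A pool allows much more than that benchmark. A policy can call a cheap verifier, infer from the score what kind of response it faces, and choose the next verifier accordingly. This leaves open a basic question behind multi-verifier systems: how much cost can the freedom to choose verifiers save?

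We answer this question for pools with known score distributions that are independent given a hidden state. The state records the correctness of the response together with its subject and difficulty. We compare arbitrary adaptive policies with \emph{cascades}, which call the verifiers in a fixed order and decide only when to stop and what to output. The order is chosen once, before the competing policy or the composition of the stream is known. Subject matter and difficulty turn out to behave differently. Routing across unrelated kinds of response can save a factor polynomial in the number of kinds. The saving from routing across difficulty levels is bounded independently of the number of levels.

\textbf{Contributions.} Under these assumptions, we prove the following.
\begin{enumerate}
\item[I)] For $m$ hidden states, one order simulates every adaptive policy with probabilities inflated by at most $1+\eps$, at $O(\eps^{-3}m^2\log(m/\eps))$ times its expected cost in each state. For verifiers that are independent given correctness alone, the factor depends only on $\eps$.
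\item[II)] For pools ordered by difficulty, with any number of levels and fixed $\eps$, the factor is $O(\log(1/\alpha))$ for the errors in each state and $O(\log\log(1/\alpha))$ for worst-case error rates. These bounds carry additive terms of order $\alpha$, and they charge the policy an oracle call for each mistake.
\item[III)] For fixed $\eps$, the $\log\log(1/\alpha)$ factor is optimal. The other two are optimal up to factors $\log m$ and $\log\log(1/\alpha)$, respectively. The slack $\eps$ in I) cannot be removed.
\end{enumerate}

\section{RELATED WORKS}
The online verification methods of \cite{kiyani,omvv} assume nothing about the scores and call one weak verifier per response. We assume a known model of the scores and compete with policies that make any number of calls. Conditional independence is a standard model for combining noisy judges \cite{ds}, and our ordered pools are monotone latent variable models of the kind used in item response theory \cite{hr}. A second line of work concerns sequential testing. Wald and Wolfowitz~\cite{ww} show that, for one source and two hypotheses, the sequential probability ratio test minimizes the expected sample size under both hypotheses. Chernoff~\cite{chernoff} adds a choice among experiments, and the resulting gains from adaptivity have been studied as the error tends to zero \cite{nj,hw}. Li et al.~\cite{li} show that two language models suffice asymptotically for binary classification. Gan et al.~\cite{gan} approximate the best fixed-order policy and the best adaptive policy separately, with ratios that depend on a separation parameter. In these works an experiment can be repeated indefinitely with fresh noise. We allow sources that can be used only once, need no separation, and obtain non-asymptotic bounds. Theorem~\ref{thm:main} can be read as an approximate, sequential form of Blackwell's comparison of experiments \cite{blackwell}.

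Closest to our technique are Jiang et al.~\cite{jlls} and Ghuge et al.~\cite{ggn}, who obtain constant-factor fixed orders for reaching a target sum of independent nonnegative rewards. We take from them the doubling of budgets, the choice of a critical scale for each budget, and the comparison between selected items that a policy leaves unused and unselected items that it uses. Their setting has one product distribution, and progress toward the target is never lost. In verification the state is hidden, evidence has both signs, and error probabilities must be preserved multiplicatively however small they are. We handle this with a new stopping rule that simulates the competing policy, and with a fixed point that chooses the scales for all states jointly.

\section{PROBLEM SETUP}
\textbf{Online query and response:} At each time $t$, a query and a response arrive for verification. The pair has a hidden state $z_t$ in a finite set $\mathcal Z$ of size $m$. The state determines the label $g(z_t)\in\{0,1\}$, and we call it correct or incorrect accordingly. Both kinds of state exist. The sequence of states is arbitrary and may depend on the past.

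\textbf{Multi-verification:} Verifier $k\in[K]$ costs $c_k>0$ and returns a score $Y_k$ from a finite set. Given the past and $z_t=z$, the scores of the current pair are independent with known laws $P_{k,z}$. We write $\PP_z,\E_z$ for this product law and $c(S):=\sum_{k\in S}c_k$. Each verifier is called at most once per response. Independent samples from the same model count as separate verifiers.

\textbf{Oracle verification:} The oracle is the verifier whose score is $g(z)$.

\textbf{Policies and cascades:} A \emph{policy} calls verifiers one at a time, choosing each from the scores seen so far, and then accepts or rejects. It may be randomized, so it is a mixture of decision trees. Its \emph{transcript} lists its calls, their scores and its decision. A \emph{cascade} along an order of $[K]$ is a policy that calls verifiers in that order, without skipping, until it stops.

\textbf{Ordered pools:} A pool is \emph{ordered} if it consists of the oracle, with cost $1$, and weak verifiers for which the following holds. The states are totally ordered, with every incorrect state below every correct one. Each weak verifier has real scores, positive probabilities $P_{k,z}(y)$, and ratios $P_{k,z}(y)/P_{k,z'}(y)$ that are nondecreasing in $y$ whenever $z>z'$. Thus the hardest states are the highest incorrect state $z_-$ and the lowest correct state $z_+$.

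\textbf{Problem Statement.}
\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Given:} the costs $c_k$ and the score laws $P_{k,z}$.

\textbf{Goal:} fix one order of the verifiers such that, for every policy, some cascade along that order has nearly the same error probabilities and comparable expected cost in every state.
\end{minipage}}
\end{center}

\section{METHODOLOGY}
\textbf{Cost.} We write $\tau$ for the total cost of the calls made by a policy $\pi$, and $\cost_z(\pi):=\E_z\tau$.

\textbf{Error.} Let $\err_z(\pi)$ be the probability of a wrong decision in state $z$. The false-accept and false-reject probabilities that $\pi$ guarantees on every stream are
\[
\Err_I(\pi):=\max_{z:\,g(z)=0}\err_z(\pi),\qquad \Err_{II}(\pi):=\max_{z:\,g(z)=1}\err_z(\pi).
\]

\textbf{Evidence.} In this section all likelihoods are positive. Zero likelihoods and the oracle are treated in the proofs. For states $z,h$, a set $S$ of verifiers and $s\in[0,\frac12]$, define
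\[
\Lambda_{z,h}(S):=\prod_{k\in S}\frac{P_{k,z}(Y_k)}{P_{k,h}(Y_k)},\qquad
d_k^{z,h}(s):=1-\sum_y P_{k,z}(y)^{1-s}P_{k,h}(y)^{s}.
\]
The function $d_k^{z,h}$ is concave, takes values in $[0,1]$ and vanishes at $0$. It measures the evidence that verifier $k$ gives for $z$ against $h$, when log-likelihood ratios are counted in units of $1/s$.

\subsection{ALGORITHM}
\label{sec:alg}
The construction takes a set $H$ of states in which the output probabilities are to be controlled. Theorem~\ref{thm:main} uses $H=\mathcal Z$. For $\eps\in(0,1]$, set
\begin{equation}\label{eq:par}
\delta:=\eps/5,\qquad \eta:=\delta^2/256,\qquad R:=2+2\ln(8|H|/\delta).
\end{equation}
The order consists of disjoint blocks $D_0,\dots,D_J$, one for each budget $B_j:=2^jB_0$. Let $S_j:=D_0\cup\dots\cup D_j$, with $S_{-1}:=\emptyset$, and let $\F_j$ be generated by the scores in $S_j$. Let $N_j:=\{k\notin S_{j-1}:c_k\le B_j\}$. Each block comes with nonnegative weights $w_j$ on the states, of total at most $1$.

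\begin{definition}\label{def:serve}
Block $j$ \emph{serves} a state $z$ if there are scales $s_h\in(0,\frac12]$, $h\in H$, with two properties.
\begin{enumerate}
\item[(S1)] Every $k\in N_j\setminus D_j$ satisfies $\sum_{h\in H}d_k^{z,h}(s_h)\le\eta c_k/B_j$.
\item[(S2)] For each $h$ with $s_h<\frac12$, there is a state $a=a_h$ with $w_j(a)\ge s_h/|H|$ such that
\[
\sum_{k\in D_j}\min\Big\{d_k^{a,h}(s_h),\frac{c_k}{B_j}\Big\}\ge R,
\qquad
\E_z\big[\Lambda_{a,h}(\{k\})^{-s_h}\big]\le1-d_k^{a,h}(s_h)\quad\text{for all }k\in D_j.
\]
\end{enumerate}
\end{definition}
The last condition holds with equality when $a=z$. Property (S1) limits the evidence that a policy with budget $B_j$ can collect outside $S_j$. Property (S2) ensures that such a policy leaves much more evidence unused inside $D_j$.

The stopping rule converts this unused evidence into permission to make up the scores of uncalled verifiers. Fix a deterministic policy. For a leaf $\ell$ of its tree, let $V(\ell)$ be the set of verifiers called and $\tau(\ell):=c(V(\ell))$. Let $\ell^*$ be the leaf reached on the actual scores. Fix a set $\mathcal L$ of target leaves, which in Theorem~\ref{thm:main} is the set of all leaves, and let $\mathcal L_j:=\{\ell\in\mathcal L:\tau(\ell)\le B_j\}$. For $\ell\in\mathcal L_j$ and $h\in H$, define
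\begin{equation}\label{eq:mu}
b_{j,h}(\ell):=\delta\,\frac{\tau(\ell)}{B_j}\sum_a w_j(a)\,\Lambda_{a,h}\big(D_j\setminus V(\ell)\big),\qquad
\mu_j(\ell):=\min_{h\in H}\big(1+b_{j,h}(\ell)\big)\PP_h(\ell^*=\ell\mid\F_j).
\end{equation}
Set $\mu_j(\ell):=0$ for other leaves, and $M_j:=\sum_\ell\mu_j(\ell)$. These quantities depend only on the scores in $S_j$. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[h]
\caption{Fixed-order verification}\label{alg}
\begin{algorithmic}[1]
\Require Blocks $D_j$ and weights $w_j$, built from the pool and $\eps$ alone; a policy $\pi$
\State Draw a decision tree from $\pi$. If it makes no call, return its transcript.
\For{$j=0,1,\dots,J$}
\State \textbf{Score:} call the verifiers in $D_j$ and compute $\mu_j$ from \eqref{eq:mu}
\If{$M_j\ge1-\delta$}
\State \textbf{Decision:} draw $\ell$ with probability $\mu_j(\ell)/M_j$; return its transcript and decision
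\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{THEORETICAL ANALYSIS}
Throughout, $C$ denotes an absolute constant. All proofs are in Appendix~\ref{sec:proofs}.

\textbf{Arbitrary states.} The first theorem places no restriction on the score laws or the costs. The pool may or may not contain the oracle.

\begin{theorem}[Universal order]\label{thm:main}
For every pool with $m$ states and every $\eps\in(0,1]$, there is an order with the following property. For every policy $\pi$, some cascade $\rho$ along this order outputs a transcript such that, for every state $z$ and every transcript $\ell$,
\[
\PP_z(\rho\text{ outputs }\ell)\le(1+\eps)\,\PP_z(\pi\text{ produces }\ell),
\qquad
\cost_z(\rho)\le C\,\frac{m^2\ln(m/\eps)}{\eps^3}\,\cost_z(\pi).
\]
In particular, $\err_z(\rho)\le(1+\eps)\,\err_z(\pi)$ for every $z$.
\end{theorem}

Since whole transcripts are simulated, the same order works for any other decision about the hidden state.

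\textbf{Difficulty.} For ordered pools the number of states plays no role.

\begin{theorem}[Ordered pools]\label{thm:ord}
Fix an ordered pool, $\eps\in(0,1]$ and $\alpha\in(0,\frac1{16}]$. In each case below there is an order such that, for every policy $\pi$, some cascade $\rho$ along it satisfies the stated error bounds together with
\begin{equation}\label{eq:ordcost}
\cost_z(\rho)\le C\,\frac{\ln(2/\eps)}{\eps^3}\,\Phi\cdot\big(\cost_z(\pi)+\err_z(\pi)+\alpha\big)\qquad\text{for every }z.
\end{equation}
\begin{enumerate}
\item[(a)] $\Phi=\ln(1/\alpha)$, and $\err_z(\rho)\le(1+\eps)\,\err_z(\pi)+\eps\alpha$ for every $z$.
\item[(b)] $\Phi=\ln\ln(1/\alpha)$, and $\Err_i(\rho)\le(1+\eps)\,\Err_i(\pi)+\eps\alpha$ for $i\in\{I,II\}$.
\end{enumerate}
\end{theorem}

\textbf{Streams.} Suppose that a policy $\pi_t$ is chosen from the past at each round, and its cascade is run in its place. Conditioning on the past and on $z_t$, the bounds above apply to round $t$ and can be summed. For example, under Theorem~\ref{thm:main} the expected number of false accepts is at most $(1+\eps)\,\E\sum_{t:\,g(z_t)=0}\err_{z_t}(\pi_t)$. The same holds for false rejects, and the expected total cost is at most the stated factor times $\E\sum_t\cost_{z_t}(\pi_t)$. The comparison is made on the realized states and policies. However quickly the stream shifts, only the stopping rule has to change.

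\section{WORST-CASE PERFORMANCE}
The next theorem shows that adaptive routing can attain nearly the savings allowed above. Table~\ref{tab} compares the bounds.

\begin{theorem}[Lower bounds]\label{thm:lb}
The following hold even if a cascade may jump to the oracle at any time.
\begin{enumerate}
\item[(a)] For every even $m$, some pool with $m$ states has an error-free policy such that every cascade with error at most $(2m)^{-m/2-2}$ in all states costs at least $m^2/64$ times as much in some state. On another pool, error at most $1/4$ already forces a factor $m/8$.
\item[(b)] In Theorem~\ref{thm:ord}(a), even for $\eps=1$, one needs $\Phi=\Omega(\ln(1/\alpha)/\ln\ln(1/\alpha))$ as $\alpha\to0$.
\item[(c)] In Theorem~\ref{thm:ord}(b), even for $\eps=1$ and an order chosen after the policy, one needs $\Phi=\Omega(\ln\ln(1/\alpha))$ as $\alpha\to0$.
\item[(d)] In Theorem~\ref{thm:main} with $m=2$, the cost factor must be $\Omega(\ln(1/\eps))$ as $\eps\to0$, even if only the two error probabilities are matched.
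\end{enumerate}
\end{theorem}

\begin{table}[h]
\caption{Cost factor of a universal order relative to adaptive routing, for fixed $\eps$. The rows for ordered pools include the additive terms of Theorem~\ref{thm:ord}.}\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Pool & Matched quantity & Upper bound & Lower bound\\
\midrule
$m$ states & whole transcript & $O(m^2\log m)$ & $\Omega(m^2)$\\
Ordered & error in each state & $O(\log\frac1\alpha)$ & $\Omega(\log\frac1\alpha/\log\log\frac1\alpha)$\\
Ordered & $\Err_I$ and $\Err_{II}$ & $O(\log\log\frac1\alpha)$ & $\Omega(\log\log\frac1\alpha)$\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION}
For conditionally independent verifiers with known laws, the value of adaptive routing is bounded in terms of the hidden variation among responses, whatever the size of the pool. It can be quadratic in the number of unrelated states, and it is at most logarithmic in the error tolerance when the states differ only in difficulty. These are structural results. The constants are large, we claim no bound on the time needed to compute the order or the stopping rule, and we do not address learning the score laws from the stream.

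\begin{thebibliography}{99}
\bibitem{blackwell} D. Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 1953.
\bibitem{chernoff} H. Chernoff. Sequential design of experiments. \emph{Annals of Mathematical Statistics}, 1959.
\bibitem{ds} A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics}, 1979.
\bibitem{gan} K. Gan, S. Jia, and A. Li. Greedy approximation algorithms for active sequential hypothesis testing. \emph{NeurIPS}, 2021.
\bibitem{ggn} R. Ghuge, A. Gupta, and V. Nagarajan. Non-adaptive stochastic score classification and explainable halfspace evaluation. arXiv:2111.05687, 2021.
\bibitem{omvv} E. Hajihashemi and Y. Shen. Online verification of language model responses under cost constraints. arXiv:2610.02632, 2026.
\bibitem{hr} P. W. Holland and P. R. Rosenbaum. Conditional association and unidimensionality in monotone latent variable models. \emph{Annals of Statistics}, 1986.
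\bibitem{hw} C.-Y. Hsu and I-H. Wang. Tradeoffs among action taking policies matter in active sequential multi-hypothesis testing: the optimal error exponent region. arXiv:2405.06554, 2024.
\bibitem{jlls} H. Jiang, J. Li, D. Liu, and S. Singla. Algorithms and adaptivity gaps for stochastic $k$-TSP. \emph{ITCS}, 2020.
\bibitem{kiyani} S. Kiyani, S. Noorani, G. Pappas, and H. Hassani. When to trust the cheap check: weak and strong verification for reasoning. arXiv:2602.17633, 2026.
\bibitem{li} G. Li, J. Liang, M. Liu, Y. Lei, S. Jasin, F. Yang, and P. Baxi. Sequential sampling for binary classification: two LLMs are (almost) all you need. arXiv:2604.01086, 2026.
\bibitem{nj} M. Naghshvar and T. Javidi. Sequentiality and adaptivity gains in active hypothesis testing. arXiv:1211.2291, 2012.
\bibitem{rwd} T. Robertson, F. T. Wright, and R. L. Dykstra. \emph{Order Restricted Statistical Inference}. Wiley, 1988.
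\bibitem{ww} A. Wald and J. Wolfowitz. Optimum character of the sequential probability ratio test. \emph{Annals of Mathematical Statistics}, 1948.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
We use five claims about verifiers with positive likelihoods. The first four are also used for Theorem~\ref{thm:ord}.

\medskip\noindent\textbf{Claim 1 (Adaptively collected evidence).} Fix states $z,h$ and $s\in(0,\frac12]$. Let a decision tree call the random set $O$ of verifiers. Put $r:=\Lambda_{h,z}(O)$ and $\bar d:=\E_z\sum_{k\in O}d_k^{z,h}(s)$. Then
\[
\E_z(1-r)_+^2\le4\bar d/s,\qquad \PP_z\big(r<e^{-2/s}\big)\le3\bar d.
\]
\begin{proof}
The function $\varphi(x):=1-x^s-s(1-x)$ is convex on $(0,\infty)$, with minimum $0$ at $x=1$. Hence $\psi(x):=\varphi(\min\{x,1\})$ is nonincreasing and $\psi\le\varphi$. A call to $k$ multiplies the current ratio $x$ by a factor $W$ independent of the past, with $\E_zW=1$ and $\E_zW^s=1-d$, where $d:=d_k^{z,h}(s)$. If $x\le1$, then
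\[
\E_z\psi(xW)\le\E_z\varphi(xW)=\varphi(x)+x^sd\le\psi(x)+d.
\]
If $x>1$, then $\E_z\psi(xW)\le\E_z\psi(W)\le\E_z\varphi(W)=d$. Summing over calls gives $\E_z\psi(r)\le\bar d$. Since $\varphi''\ge s/2$ on $(0,1]$, we have $\psi(r)\ge\frac s4(1-r)_+^2$. For $r<e^{-2/s}$, we have $\psi(r)\ge1-e^{-2}-\frac12>\frac13$.
\end{proof}

\noindent\textbf{Claim 2 (Domination).} Let $\sigma\in\{0,\dots,J,\infty\}$ be the first $j$ with $M_j\ge1-\delta$. For every $h\in H$ and $\ell\in\mathcal L$,
\[
\E_h\big[\one\{\sigma\le J\}\,\mu_\sigma(\ell)/M_\sigma\big]\le(1+\eps)\,\PP_h(\ell^*=\ell).
\]
\begin{proof}
Write $q_j:=\PP_h(\ell^*=\ell\mid\F_j)$. On $\{\sigma\le J\}$,
\[
\mu_\sigma(\ell)\le q_\sigma+\sum_{j:\,B_j\ge\tau(\ell)}b_{j,h}(\ell)\,q_j.
\]
By optional stopping, the first term contributes at most $\PP_h(\ell^*=\ell)$ in expectation. The variable $q_j$ depends only on scores in $V(\ell)$, while $b_{j,h}(\ell)$ depends only on scores outside $V(\ell)$. They are therefore independent under $\PP_h$. Likelihood ratios against $h$ have mean $1$, so $\E_hb_{j,h}(\ell)\le\delta\tau(\ell)/B_j$. These bounds sum to at most $2\delta$. Finally, $M_\sigma\ge1-\delta$ and $(1+2\delta)/(1-\delta)\le1+\eps$.
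\end{proof}

\noindent\textbf{Claim 3 (Progress).} If block $j$ serves $z$, then for every event $E\in\F_{j-1}$,
\[
\PP_z(E,\ M_j<1-\delta)\le\frac14\PP_z(E)+\frac2\delta\PP_z(\ell^*\notin\mathcal L_j).
\]
\begin{proof}
Write $B:=B_j$, $b_h:=b_{j,h}(\ell^*)$ and $r_h:=\Lambda_{h,z}(V(\ell^*)\setminus S_j)$. Changing measure in \eqref{eq:mu} gives
\begin{equation}\label{eq:M}
M_j=\E_z\Big[\one\{\ell^*\in\mathcal L_j\}\min_{h\in H}(1+b_h)r_h\ \Big|\ \F_j\Big].
\end{equation}

\emph{Unused evidence.} Let $X$ be the event that $\ell^*\in\mathcal L_j$ and
\[
\Lambda_{a_h,h}\big(D_j\setminus V(\ell^*)\big)<e^{R/(2s_h)}\quad\text{for some }h\text{ with }s_h<\tfrac12.
\]
Condition on $\F_{j-1}$ and on $\ell^*=\ell\in\mathcal L_j$. The scores in $U:=D_j\setminus V(\ell)$ keep their product law. Removing $V(\ell)$ lowers the sum in (S2) by at most $\tau(\ell)/B\le1$, so $\sum_{k\in U}d_k^{a_h,h}(s_h)\ge R-1$. By the last condition in (S2), $\Lambda_{a_h,h}(U)^{-s_h}$ has mean at most $e^{1-R}$. Markov's inequality and a union bound yield
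\begin{equation}\label{eq:X}
\PP_z(X\mid\F_{j-1})\le|H|\,e^{1-R/2}=\delta/8.
\end{equation}
Suppose that $\ell^*\in\mathcal L_j$, that $X$ fails, and that $h$ satisfies $\tau>4s_h^2B$ and $r_h\ge e^{-2/s_h}$. Then $u:=1/(2s_h)>1$ and
\[
b_hr_h\ge\delta\cdot4s_h^2\cdot\frac{s_h}{|H|}\,e^{(R-4)u}=\frac{\delta}{2|H|}\,u^{-3}e^{(R-4)u}\ge1.
\]
The last step uses $R-4\ge2+2\ln(|H|/\delta)$, $e^{2u}\ge u^3$ and $|H|/\delta\ge2$. Consequently, one minus the integrand in \eqref{eq:M} is at most
\begin{equation}\label{eq:def}
\one\{\ell^*\notin\mathcal L_j\}+\one_X+\sum_h\one\{\tau\le B,\ r_h<e^{-2/s_h}\}+\max_h\one\{\tau\le4s_h^2B\}(1-r_h)_+.
\end{equation}

\emph{Outside evidence.} Condition on $\F_j$. Truncate the policy just before any call that would take its total cost above $B$, and let $O$ be the set of verifiers it calls outside $S_j$. Then $O\subseteq N_j\setminus D_j$ and $c(O)\le B$. By Claim~1 and (S1), the third term of \eqref{eq:def} has conditional mean at most $3\eta$.

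For $k\in O$, let $t_k$ be the total cost spent up to and including the call to $k$. For each $h$, apply Claim~1 to the policy truncated at $4s_h^2B$. The conditional second moment of the fourth term is then at most
\[
\E_z\Big[\sum_{k\in O}\ \sum_{h:\,t_k\le4s_h^2B}\frac{4\,d_k^{z,h}(s_h)}{s_h}\ \Big|\ \F_j\Big]
\le\E_z\Big[\sum_{k\in O}8\sqrt{\frac B{t_k}}\cdot\frac{\eta c_k}B\ \Big|\ \F_j\Big]\le16\eta,
\]
because $\sum_{k\in O}c_k/\sqrt{t_k}\le\int_0^Bt^{-1/2}\,dt=2\sqrt B$. The last two terms of \eqref{eq:def} thus have total conditional mean at most $3\eta+4\sqrt\eta\le\delta/2$.

It follows that $M_j<1-\delta$ implies $\PP_z(\ell^*\notin\mathcal L_j\mid\F_j)+\PP_z(X\mid\F_j)>\delta/2$. Markov's inequality on $E$, together with \eqref{eq:X}, proves the claim.
\end{proof}

\noindent\textbf{Claim 4 (Summing the cost).} Let $u_{-1}=1$ and $\nu\ge0$, and suppose that nonnegative numbers $u_0,\dots,u_J$ satisfy
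\begin{equation}\label{eq:rec}
u_j\le\frac14u_{j-1}+\frac2\delta\big(\PP_z(\tau>B_j)+\nu\big).
\end{equation}
Then, with $B_{J+1}:=2B_J$,
\[
\Gamma:=\sum_{j=0}^{J+1}B_ju_{j-1}\le2B_0+\frac{16}\delta\big(\E_z\tau+\nu B_J\big).
\]
\begin{proof}
We have $\Gamma=B_0+2\sum_{j\le J}B_ju_j$. Also $\sum_jB_j\one\{\tau>B_j\}\le2\tau$ and $\sum_{j\le J}B_j\le2B_J$. Substituting \eqref{eq:rec} gives $\Gamma\le B_0+\Gamma/2+\frac8\delta(\E_z\tau+\nu B_J)$.
\end{proof}

\noindent\textbf{Claim 5 (Cheap blocks exist).} Let $H=\mathcal Z$ and $w_j\equiv1/m$. For every $z$, there is $G_z\subseteq N_j$ with $c(G_z)\le m(2R/\eta+1)B_j$ such that any block $D_j\supseteq G_z$ serves $z$.
\begin{proof}
Write $B:=B_j$. For $\mathbf s\in[0,\frac12]^H$ and $k\in N_j$, define
\[
f_{k,h}:=\min\Big\{d_k^{z,h}(s_h),\frac{c_k}B\Big\},\qquad
x_k:=\mathrm{clip}_{[0,1]}\Big(\frac{2B}{\eta c_k}\sum_hf_{k,h}-1\Big),\qquad
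I_h:=\sum_kx_kf_{k,h}.
\]
The map with coordinates $\mathrm{clip}_{[0,1/2]}(s_h+R-I_h)$ is continuous in $\mathbf s$, so it has a fixed point by Brouwer's theorem. At this point $s_h>0$, since $s_h=0$ would give $I_h=0$ and image $\frac12$. Hence $I_h\le R$, with equality whenever $s_h<\frac12$. Moreover, $x_k>0$ implies $c_k\le\frac{2B}\eta\sum_hf_{k,h}$, so $\sum_kx_kc_k\le2mRB/\eta$.

Consider the polytope of vectors $x'\in[0,1]^{N_j}$ that have $x'_k=1$ whenever $x_k=1$ and satisfy $\sum_kx'_kf_{k,h}\ge I_h$ for all $h$. It contains $x$. A vertex of minimum cost has at most $m$ fractional coordinates. Let $G_z$ be its support. Then $c(G_z)\le2mRB/\eta+mB$, and (S2) holds with $a_h=z$. If $k\notin G_z$, then $x_k<1$, so $\sum_hf_{k,h}<\eta c_k/B<c_k/B$. Thus $f_{k,h}=d_k^{z,h}(s_h)$ for every $h$, which gives (S1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First assume that all likelihoods are positive. Let $B_0:=\min_kc_k$, and let $J$ be the first index with $B_J\ge c([K])$. For $j<J$, take $D_j:=\bigcup_zG_z$ from Claim~5. Let $D_J$ contain all remaining verifiers; it serves every state with all scales equal to $\frac12$. Then $c(D_j)\le QB_j$ for all $j$, where $Q:=m^2(2R/\eta+1)$. The blocks do not depend on $\pi$.

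Both conclusions are preserved by mixing, so we may assume that $\pi$ is deterministic and makes at least one call. Then $\tau\ge B_0$. Algorithm~\ref{alg} always stops, because $\mu_J(\ell^*)\ge1$, and Claim~2 gives the bound on output probabilities. By Claim~3, the numbers $u_j:=\PP_z(\sigma>j)$ satisfy \eqref{eq:rec} with $\nu=0$. Therefore
\[
\cost_z(\rho)\le Q\Gamma\le Q(2+16/\delta)\,\cost_z(\pi),
\]
which is the stated bound by \eqref{eq:par}.

For a general pool, take a sequence of pools with positive likelihoods converging to it. There are finitely many orders, so one order is obtained along a subsequence. Fix $\pi$. A cascade along this order assigns to each of finitely many histories a distribution over finitely many actions. The cascades constructed for $\pi$ therefore have a convergent subsequence. Output probabilities and costs are continuous in the pool and the cascade, so both inequalities hold in the limit.
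\end{proof}

\subsection{Proof of Theorem~\ref{thm:ord}}
\noindent\textbf{Claim 6 (Monotonicity).} Let $z\ge a\ge h$ in an ordered pool. Every coordinatewise nondecreasing function of the weak scores has at least as large a mean under $\PP_z$ as under $\PP_a$. Moreover, for every weak verifier $k$ and $s\in(0,\frac12]$,
\[
\E_z\big[\Lambda_{a,h}(\{k\})^{-s}\big]\le1-d_k^{a,h}(s),\qquad d_k^{z,h}(s)\ge d_k^{a,h}(s).
\]
\begin{proof}
A monotone likelihood ratio implies stochastic dominance in each coordinate, and the coordinates are independent. This proves the first statement. The ratio $W:=P_{k,h}/P_{k,a}$ is nonincreasing, so $\E_zW^s\le\E_aW^s=1-d_k^{a,h}(s)$. By H\"older's inequality and the identity $\E_hW^{s-1}=\E_aW^s$,
\[
1-d_k^{z,h}(s)\le(\E_zW^s)^{1-s}(\E_hW^{s-1})^s\le\E_aW^s.\qedhere
\]
\end{proof}
Reversing the orders of both states and scores preserves monotone likelihood ratios, so Claim~6 also holds in mirrored form.

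\medskip\noindent\textbf{Common construction.} Use \eqref{eq:par} with $|H|=1$. Set $B_0:=\alpha$, and let $J$ be the last index with $B_J<1$. Then $J+1\le1/\alpha$ and $\alpha^R\le\delta\alpha^2$. A run of cost at most $B_j$ never calls the oracle. The order lists $D_0,\dots,D_J$, then the oracle, then the remaining verifiers. All bounds derived below are preserved by mixing, so we take $\pi$ deterministic. Let $\mathcal L$ consist of its accepting leaves of cost less than $1$. In a correct state $z$,
\[
\PP_z(\ell^*\notin\mathcal L_j)\le\PP_z(\tau>B_j)+\err_z(\pi).
\]

In each part we construct an \emph{accept trigger}, which is a possibly randomized stopping time for $(\F_j)$. We show that it rarely fires in incorrect states. We also show that, in every correct state $z$, the probability that it has not fired by block $j$ is at most a number $u_j$ satisfying \eqref{eq:rec} with $\nu=\err_z(\pi)$. The reject trigger is its mirror image, and each block is the union of the sets required by the two triggers. The cascade follows the first trigger to fire, breaking ties arbitrarily, and calls the oracle if neither fires.

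A false accept requires the accept trigger to fire. If $c(D_j)\le QB_j$ with $Q\ge1$, the expected cost in a correct state is at most $Q\Gamma$, since the oracle costs at most $B_{J+1}$. Symmetric statements hold for the reject trigger. By Claim~4, the bound \eqref{eq:ordcost} follows once $Q=O(R\Phi/\eta)$.

\begin{proof}[Proof of part (a)]
Fix $j$. For each state $x$, let
\[
\kappa_k(x):=d_k^{x,z_-}(\tfrac12),\qquad G(x):=\{k\in N_j:\kappa_k(x)>\eta c_k/B_j\}.
\]
Call $x$ \emph{far} if $\sum_{k\in G(x)}\kappa_k(x)>R\ln(1/\alpha)$, and \emph{near} otherwise. By Claim~6, $\kappa_k(x)$ and $G(x)$ grow as $x$ moves away from $z_-$ in either direction. Put into $D_j$ the sets $G(x)$ of the highest and the lowest near state. Let $a$ be the lowest far correct state and $b$ the highest far incorrect state. For each $x\in\{a,b\}$ that exists, add a minimal subset of $G(x)$ on which the sum of $\kappa_k(x)$ exceeds $R\ln(1/\alpha)$. The total cost is at most $(4R\ln(1/\alpha)+2)B_j/\eta$.

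Define the increasing events
\[
T^+:=\{\Lambda_{a,z_-}(D_j)\ge1\},\qquad T^-:=\{\Lambda_{z_-,b}(D_j)\ge1\}.
\]
If $a$ does not exist, $T^+$ is empty. If $b$ does not exist, $T^-$ is the sure event. Apply Markov's inequality to $\Lambda^{\pm1/2}$, and then Claim~6. This shows that each of the following has probability at most $\alpha^R$:
\begin{itemize}
\item $T^+$ in an incorrect state, and its complement in a far correct state;
\item $T^-$ in a far incorrect state, and its complement in a correct state.
\end{itemize}
The trigger fires at block $j$ if $T^+$ holds. It also fires if $T^-$ holds and $\PP_h(\pi\text{ accepts}\mid\F_j)\ge1-\delta$ for every near incorrect $h$.

In an incorrect state $h$, Doob's maximal inequality and a union bound over blocks bound the firing probability by
\[
\frac{\err_h(\pi)}{1-\delta}+2(J+1)\alpha^R\le(1+\eps)\,\err_h(\pi)+\eps\alpha.
\]

Now let $z$ be correct, and let $u_j$ be the probability that the trigger has not fired by block $j$. The events $T^\pm$ are independent of $\F_{j-1}$. If $z$ is far, then $u_j\le\alpha^Ru_{j-1}\le u_{j-1}/4$. If $z$ and $h$ are near, the triangle inequality for the Hellinger distance gives
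\[
d_k^{z,h}(\tfrac12)\le2\kappa_k(z)+2\kappa_k(h)\le4\eta c_k/B_j\qquad\text{for }k\in N_j\setminus D_j.
\]
Apply Claim~1, conditionally on $\F_j$, to the calls outside $S_j$ of the policy truncated at $B_j$. The laws of this run under $z$ and $h$ have total variation distance $\E_z[(1-r)_+\mid\F_j]\le\sqrt{32\eta}\le\delta/2$. Hence the trigger fails to fire only if $T^-$ fails or $\PP_z(\ell^*\notin\mathcal L_j\mid\F_j)>\delta/2$. Markov's inequality gives \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of part (b)]
\emph{Blocks.} Let $H:=\{z_-\}$ and $L:=\lceil\log_2\ln(1/\alpha)\rceil$. Fix $j$. For a correct state $x$ and $i\in[L]$, let
\[
f_k(x,i):=\min\{d_k^{x,z_-}(2^{-i}),\,c_k/B_j\},\qquad G(x,i):=\{k\in N_j:f_k(x,i)>\eta c_k/B_j\}.
\]
Call $(x,i)$ \emph{rich} if $\sum_{k\in G(x,i)}f_k(x,i)>2R$. By Claim~6, both $f_k(x,i)$ and $G(x,i)$ grow with $x$. For each $i$, put two sets into $D_j$, omitting either if the state defining it does not exist. The first is $G(x,i)$ for the highest $x$ such that $(x,i)$ is not rich. The second is a minimal subset of $G(a_i,i)$ on which the sum of $f_k(a_i,i)$ exceeds $2R$, where $a_i$ is the lowest state with $(a_i,i)$ rich. The total cost is at most $L(4R+1)B_j/\eta$. Set $w_j(a):=\sum_{i:\,a_i=a}2^{-i}$.

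\emph{A preliminary trigger.} Fire at block $j$ if $M_j\ge1-\delta$, or if $a_L$ exists and $\Lambda_{a_L,z_-}(D_j)\ge\alpha^{-R}$. Summing Claim~2 over $\mathcal L$ and using Markov's inequality, the firing probability in state $z_-$ is at most
\begin{equation}\label{eq:fire}
(1+\eps)\,\err_{z_-}(\pi)+(J+1)\alpha^R\le(1+\eps)\,\err_{z_-}(\pi)+\eps\alpha.
\end{equation}
Let $z$ be correct, and let $u_j$ be the probability that this trigger has not fired by block $j$. If $(z,L)$ is rich, then $z\ge a_L$. With $s:=2^{-L}\le1/\ln(1/\alpha)$, Claim~6 gives
\[
\PP_z\big(\Lambda_{a_L,z_-}(D_j)<\alpha^{-R}\big)\le\alpha^{-Rs}e^{-2R}\le e^{-R}\le\tfrac14,
\]
so $u_j\le u_{j-1}/4$.

Otherwise, let $i$ be the least index with $(z,i)$ not rich, and put $s:=2^{-i}$. Since $G(z,i)\subseteq D_j$ and $\eta<1$, property (S1) holds. If $i>1$, then $a:=a_{i-1}$ exists, $a\le z$ and $w_j(a)\ge s$. Concavity gives $f_k(a,i)\ge f_k(a,i-1)/2$, so $\sum_{k\in D_j}f_k(a,i)\ge R$. Together with Claim~6, this is (S2). Thus block $j$ serves $z$, and Claim~3 applies. In both cases \eqref{eq:rec} holds.

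\emph{Making the trigger monotone.} It remains to extend \eqref{eq:fire} to the states below $z_-$. We use isotonic regression, the $L^2(P)$ projection $f\mapsto f^*$ onto nondecreasing functions on a finite chain with a positive law $P$. It fixes constants, preserves means, preserves the pointwise order between functions, and satisfies $\E_P[f^*\phi]\ge\E_P[f\phi]$ for every nondecreasing $\phi$ \cite[Chapter~1]{rwd}.

Let $A_j$ be the indicator that the preliminary trigger has fired by block $j$, viewed as a function of the weak scores. For each weak verifier $k$ in turn, replace every $A_j$ by its isotonic regression in coordinate $k$ under $P_{k,z_-}$, holding the other coordinates fixed. Each step preserves the inequalities $0\le A_0\le\dots\le A_J\le1$, the dependence of $A_j$ on $S_j$ alone, and monotonicity in the coordinates already treated. It leaves $\E_{z_-}A_j$ unchanged. It does not decrease $\E_zA_j$ for correct $z$, because $P_{k,z}/P_{k,z_-}$ is nondecreasing.

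Call the resulting functions $A_j^*$. The final trigger draws $\xi$ uniformly from $(0,1)$ and fires at the first $j$ with $\xi\le A_j^*$. In a correct state, it has not fired by block $j$ with probability at most $u_j$. In an incorrect state $h$, Claim~6 bounds its firing probability by $\E_hA_J^*\le\E_{z_-}A_J^*$, which is at most the right side of \eqref{eq:fire}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}
Unless stated otherwise, verifiers return pass or fail. For such verifiers, a monotone likelihood ratio means that the pass probability is nondecreasing in the state. Parts (b) and (c) use the probabilities $0$ and $1$ for readability. Replacing them by $\zeta$ and $1-\zeta$ gives an ordered pool and changes the probability of every event by at most $K\zeta$. The bounds therefore persist, with any smaller constant, for small enough $\zeta$.

\begin{proof}[Proof of part (a)]
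Let $n:=m/2$, $\theta:=1/(4n)$ and $\alpha:=\theta^{n+2}$. The correct states are $a_1,\dots,a_n$ and the incorrect states are $b_1,\dots,b_n$. A tag verifier returns a pair in $[n]^2$, uniformly from row $i$ in state $a_i$ and uniformly from column $j$ in state $b_j$. Verifier $v_{ij}$ passes with probability $1$ in $a_i$, with probability $0$ in $b_j$, and with probability $\theta$ elsewhere. These verifiers cost $1$ and the oracle costs $n^2$. The policy reads the tag $(i,j)$ and accepts exactly when $v_{ij}$ passes. It costs $2$ and never errs.

Fix an order, and let $V$ contain the first $\lfloor n^2/2\rfloor$ of the verifiers $v_{ij}$. A run of a cascade that costs at most $n^2/2$ sees only the tag and $V$. Choose a row $i$ with at least $n/2$ entries outside $V$. For each such entry $(i,j)$, let $E_j$ be the event that the tag is $(i,j)$ and no verifier of $V$ in column $j$ passes. In state $a_i$, these disjoint events have total probability at least $\frac12(1-n\theta)=\frac38$.

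On $E_j$, the likelihood ratio of $a_i$ to $b_j$ from the tag and $V$ is at most $\theta^{-n}$. So in state $a_i$, the cascade accepts on $\bigcup_jE_j$ at cost at most $n^2/2$ with probability at most $n\alpha\theta^{-n}\le\frac1{16}$. It rejects with probability at most $\alpha\le\frac1{16}$. Its cost therefore exceeds $n^2/2$ with probability at least $\frac14$, and the ratio is at least $n^2/16=m^2/64$.

For the second statement, take states $(i,g)\in[n]\times\{0,1\}$. A tag reveals the subject $i$. Verifier $i$ reveals $g$ on subject $i$ and returns a blank otherwise. These cost $1$ and the oracle costs $n$, so an error-free policy costs $2$. Let $i$ be the last subject verifier in the order. Runs of cost below $n$ have the same probabilities in $(i,0)$ and $(i,1)$, and each errs in one of the two. Their total probability is thus at most $\frac12$, and the ratio is at least $n/4=m/8$.
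\end{proof}

\begin{proof}[Proof of part (b)]
Let $n\ge2$ be the largest integer with $\alpha\le(4n)^{-n-1}$, and let $\theta:=1/(4n)$. Take incorrect states $b_1<\dots<b_n$ below correct states $a_1<\dots<a_n$. Verifier $k\in[n]$ costs $1/n$. It passes with probability $0$ in $b_1,\dots,b_k$, with probability $1$ in $a_k,\dots,a_n$, and with probability $\theta$ in between.

Let $k$ be the last weak verifier in the order. Consider the policy that calls $k$, accepts on a pass, and otherwise follows the oracle. It has no error in $a_k$ or $b_k$, and costs $1/n$ in $a_k$. The cascade must have error at most $\alpha$ in both states, and a run of cost below $1$ sees neither $k$ nor the oracle. In state $a_k$, with probability at least $\frac34$, no verifier of index above $k$ passes. On this event, the likelihood ratio of $a_k$ to $b_k$ from the weak verifiers other than $k$ is at most $\theta^{-n}$. So the cascade costs at least $1$ with probability at least $\frac34-\alpha\theta^{-n}-\alpha\ge\frac12$. The benchmark in \eqref{eq:ordcost} is $1/n+\alpha\le2/n$. The ratio is therefore at least $n/4=\Omega(\ln(1/\alpha)/\ln\ln(1/\alpha))$.
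\end{proof}

\begin{proof}[Proof of part (c)]
For $n\ge3$ and $i\in[n]$, define
\[
\beta:=\frac1{48(n+1)},\qquad p_i:=\beta^{2^{i-1}},\qquad f_i:=(4n)^{-i},\qquad \Pi:=\prod_{i=1}^np_i,\qquad\alpha_n:=(n+1)\Pi.
\]
Then $p_k/\prod_{i<k}p_i=\beta$ and $\alpha_n\le f_n/(8n)$. Take the largest $n$ with $\alpha\le\alpha_n$, so that $n=\Omega(\ln\ln(1/\alpha))$.

The states are $0<1<\dots<n$, and only state $0$ is incorrect. For each $i$ there are two verifiers.
\begin{itemize}
\item The cheap verifier $x_i$ costs $f_n/n^2$. It passes with probability $p_i$ in state $0$, with probability $1-f_i$ in states $1,\dots,i$, and surely above $i$.
\item The backup verifier $v_i$ costs $1/n$. It passes with probability $p_i$ in states below $i$, and surely otherwise.
\end{itemize}
The policy calls all cheap verifiers and accepts if they all pass. If only $x_i$ fails, it calls $v_i$ and accepts on a pass. In every other case it follows the oracle. It has $\Err_I\le\alpha_n$ and $\Err_{II}=0$. Its cost in a state $k\ge1$ is at most
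\[
\frac{f_n}n+\frac{f_k}n+\Big(1+\frac1n\Big)\sum_{i>k}f_i\le\frac{3f_k}n,
\]
so the benchmark in \eqref{eq:ordcost} is at most $4f_k/n$.

The cascade must have $\Err_I\le3\alpha_n$ and $\Err_{II}\le\alpha_n$. Let $v_k$ be the last backup verifier in its order. A run of cost below $1$ sees neither $v_k$ nor the oracle. Let $E$ be the event that $x_k$ is the only cheap verifier to fail, so that $\PP_k(E)\ge f_k/2$. On $E$, the likelihood ratio of state $k$ to state $0$ from all weak verifiers except $v_k$ is at most
\[
\frac{f_k}{1-p_k}\prod_{i\ne k}\frac1{p_i}\prod_{i<k}\frac1{p_i}\le\frac{2f_k\beta}\Pi.
\]
In state $k$, the cascade therefore accepts on $E$ at cost below $1$ with probability at most $3\alpha_n\cdot2f_k\beta/\Pi=f_k/8$. It rejects with probability at most $\alpha_n\le f_k/8$. Its expected cost is at least $f_k/4$, and the ratio is at least $n/16$.
\end{proof}

\begin{proof}[Proof of part (d)]
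Let $n$ be the largest integer with $\eps\le8^{-n-1}$. The pool has $n$ verifiers of unit cost and no oracle. Verifier $i$ passes with probability $p_i:=8^{-i}$ in the correct state and $p_i\gamma_i$ in the incorrect state, where $\gamma_i:=16^{-2^{i-1}}$. Let $k$ be last in the order, and consider the policy that calls $k$ and accepts exactly on a pass. To match its errors within $1+\eps$, a cascade must accept with probability at most $2p_k\gamma_k$ in the incorrect state and at least $p_k-\eps\ge\frac78p_k$ in the correct state.

A run that sees no pass from an index $i\ge k$ has likelihood ratio at most $\prod_{i<k}\gamma_i^{-1}=1/(16\gamma_k)$. Such runs contribute at most $p_k/8$ to acceptance in the correct state. Passes from indices above $k$ contribute at most $p_k/7$. Thus $k$ must be called and pass with probability at least $p_k/2$. Its score is independent of the decision to call it, so it is called with probability at least $\frac12$. The cascade costs at least $n/2=\Omega(\ln(1/\eps))$, while the policy costs $1$.
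\end{proof}

\end{document}
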